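\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Al}{\mathbb{A}}
\newcommand{\Hy}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\mb}{\mathbf{m}}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Ind}{Ind}

\title{Neutral Spectral Frames on the Permutahedron:\\ Asymptotically Optimal Redundancy from Signed Matchings}
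\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tallies of a ranked vote on $n$ candidates form a signal on the permutahedron. Chen, DeJong, Halverson, and Shuman constructed a Parseval frame for such signals in which every atom is a Laplacian eigenvector, every atom lies in an irreducible submodule, and renaming the candidates only permutes the atoms up to sign. We show that the redundancy of their frame is at least $((\log n)/17)^n$ for large $n$. By lifting eigenvectors from signed graphs on partial matchings, we obtain a Parseval frame with the same three properties and redundancy $\Theta(n^{-3/4}e^{2\sqrt n})$. We then prove that its number of atoms is optimal up to a factor $1+o(1)$, even among frames that have only the last two properties and need not be tight. The proof determines exactly the smallest size of an orbit of lines in almost every irreducible summand of the regular representation of the symmetric group.
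\end{abstract}

\section{Introduction}\label{Se:intro}

When voters rank $n$ candidates, each ballot is a permutation $\sigma\in\Sy_n$, where $\sigma(i)$ is the candidate in slot $i$, and the tallies form a vector $\f\in\Rbb[\Sy_n]$. Two structures on this space matter for data analysis. The first is the \emph{permutahedron} $\PP_n$, which joins $\sigma$ to $\sigma s_i$ for each adjacent transposition $s_i=(i,i+1)$. Its Laplacian
\[
(\Lap\f)(\sigma)=\sum_{i=1}^{n-1}\bigl(f(\sigma)-f(\sigma s_i)\bigr)
\]
measures smoothness. The second is the action $(\tau\f)(\sigma)=f(\tau^{-1}\sigma)$, which renames the candidates. Its irreducible submodules separate effects of different orders \cite{Diaconis}.

Chen, DeJong, Halverson, and Shuman \cite{CDHS} built a dictionary adapted to both structures. It is a \emph{Parseval frame}, meaning that $\sum_{\varphi}|\langle\f,\varphi\rangle|^2=\|\f\|^2$ for all $\f$, and it has three further properties, which we name as follows.
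\begin{enumerate}
\item[(i)] It is \emph{spectral}: each atom is an eigenvector of $\Lap$.
\item[(ii)] It is \emph{pure}: each atom lies in an irreducible submodule.
\item[(iii)] It is \emph{neutral}: if $\varphi$ is an atom and $\tau\in\Sy_n$, then $\tau\varphi$ is a scalar multiple of an atom.
\end{enumerate}
The last word is borrowed from social choice theory. Without neutrality, the patterns that a dictionary singles out depend on the arbitrary order in which the candidates were numbered. Its price is \emph{redundancy}, the number of atoms divided by $n!$, and the growth of this ratio is one of the computational obstacles listed in \cite[Sec.~6]{CDHS}.

This paper determines that price. First, we strengthen the frame theorems of \cite[Thms.~1 and 2]{CDHS} by constructing a spectral, pure, neutral Parseval frame $\D^\star$ that is never larger than theirs and has redundancy at most
\[
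(1+o(1))\,\frac{e^{2\sqrt n}}{\pi\sqrt{8e}\;n^{3/4}}
\]
(Thm.~\ref{Th:frame} in Sec.~\ref{Se:frames}). Second, we interpret its coefficients through head-to-head comparisons of candidates (Sec.~\ref{Se:interp}). Third, we find the exact size of the smallest orbit of lines in a typical irreducible module, and deduce that every pure neutral frame has at least $(1-o(1))|\D^\star|$ atoms (Thms.~\ref{Th:orbit} and \ref{Th:optimal} in Sec.~\ref{Se:optimal}). Fourth, we show that the earlier frame has superexponential redundancy (Sec.~\ref{Se:revisited}). Finally, for generic edge weights, we extend the lower bound to all neutral spectral frames (Sec.~\ref{Se:future}).

\section{Related Work}\label{Se:related}

For a partition $\gamma\vdash n$, let $\gamma'$ be its transpose, $V_\gamma$ the corresponding irreducible module, $d_\gamma$ its dimension, and $W_\gamma\cong V_\gamma^{\oplus d_\gamma}$ its isotypic component in $\Rbb[\Sy_n]$. We refer to \cite{Sagan} for background. Following \cite{CDHS}, let $Z_{\gamma,\lambda}$ be the $\lambda$-eigenspace of $\Lap$ in $W_\gamma$, and write $\dim Z_{\gamma,\lambda}=\kappa_{\gamma,\lambda}d_\gamma$. These spaces give an orthogonal decomposition of $\Rbb[\Sy_n]$, and $\sum_\lambda\kappa_{\gamma,\lambda}=d_\gamma$. Logarithms are natural.

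\subsection{The Set Partition Approach}

The atoms of \cite{CDHS} are lifts of eigenvectors of Schreier graphs whose vertices are ordered set partitions of shape $\gamma$. In the reduced dictionary $\bar\D$ of that paper, each $Z_{\gamma,\lambda}$ is split into $\kappa_{\gamma,\lambda}$ orthogonal irreducible submodules. Each submodule receives a neutral equal-norm Parseval frame with
\begin{equation}\label{Eq:z}
z_\gamma=\frac{n!}{\prod_i\gamma_i!\,\prod_i k_i!}
\end{equation}
atoms, where $k_i$ is the number of parts of $\gamma$ equal to $i$. Thus $|\bar\D|=\sum_\gamma d_\gamma z_\gamma$.

\emph{Where does this approach become expensive?} For shapes with a very long first row, $z_\gamma$ is small. Summed over all shapes, however, the redundancy reported in \cite[Sec.~6.4]{CDHS} is $12.3$ at $n=10$. It is about $120$ at $n=20$ and $10182$ at $n=30$ even when only one shape from each transposed pair is counted.

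\subsection{The Frobenius--Schur Frame Approach}

Beck and Ghandehari \cite{BG} characterize the frames of eigenvectors, on any Cayley graph of $\Sy_n$, whose atoms lie in the irreducible summands of the Frobenius--Schur decomposition. Beck, Ghandehari, Hudson, and Paltenstein \cite{BGHP} extend this to weighted Cayley graphs of arbitrary finite groups.

\emph{Why does this not settle the question of redundancy?} These families include orthonormal eigenbases, but they are not required to be neutral. Thm.~\ref{Th:optimal} shows that pure frames of bounded, or even polynomial, redundancy cannot be neutral for large $n$.

\subsection{Group Frames and the Involution Model}

The orbit of a nonzero vector in an irreducible unitary module is a tight frame \cite[Ch.~10]{Waldron}, and orbits of lines with large stabilizers are studied in \cite{Ganzhinov}. The modules that we use in place of set partitions form the classical involution model of Inglis, Richardson, and Saxl \cite{IRS}; see also \cite{APR}. Once that model is brought in, the construction of Sec.~\ref{Se:frames} is a short adaptation of the lifting method of \cite{CDHS}. Most of our work goes into the matching lower bound, for which we know of no precedent.

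\section{Tight Spectral Frames from Matchings}\label{Se:frames}

\subsection{Preliminaries: Signed Schreier Graphs and Involutions}

Write $n=2k+p$, and let $\M_{n,p}$ be the set of matchings on $\{1,\dots,n\}$ with $k$ pairs and $p$ unmatched points. Put
\[
I_{n,p}=|\M_{n,p}|=\frac{n!}{2^k\,k!\,p!},\qquad I_n=\sum_pI_{n,p},\qquad J_n=\max_pI_{n,p}.
\]
The stabilizer of a matching is $\Hy_k\times\Sy_p$, where $\Hy_k=\mathbb F_2^k\rtimes\Sy_k\le\Sy_{2k}$ flips and permutes the pairs. We make $\Rbb[\M_{n,p}]$ an orthogonal $\Sy_n$-module by setting
\[
\sigma\e_\pi=\varepsilon(\sigma,\pi)\,\e_{\sigma(\pi)},\qquad
\varepsilon(\sigma,\pi)=\prod_{\{a<b\}\in\pi}\sign\bigl(\sigma(b)-\sigma(a)\bigr).
\]
This module is induced from the character $\sign\otimes1$ of $\Hy_k\times\Sy_p$.

\begin{definition}
The \emph{signed Schreier graph} on $\M_{n,p}$ joins $\pi$ to $s_i(\pi)$, for each $i$, by an edge of sign $\varepsilon(s_i,\pi)$. Its Laplacian $\Lap_p$ is the action of $\sum_i(1-s_i)$ on $\Rbb[\M_{n,p}]$.
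\end{definition}

The only negative edges are loops, one for each pair of the form $\{i,i+1\}$. To decompose these modules we use Littlewood's identities.

\begin{proposition}[{\cite[Sec.~I.8, Ex.~6]{Macdonald}}]\label{Pr:littlewood}
Let $\eta$ be a linear character of $\Hy_k$. Then $\Ind_{\Hy_k}^{\Sy_{2k}}\eta$ is multiplicity free. Its constituents are the shapes with all rows even if $\eta$ is trivial, and the shapes with all columns even if $\eta$ is the restriction of $\sign$. For the two remaining characters (when $k\ge2$), they are respectively the shapes with Frobenius coordinates $(c_1+1,\dots,c_r+1\mid c_1,\dots,c_r)$ and the transposes of these shapes.
\end{proposition}

Recall Pieri's rule: inducing together with the trivial character of $\Sy_a$ adds a \emph{horizontal strip} of $a$ boxes (no two in a column), and inducing with the sign character adds a \emph{vertical strip} (no two in a row). Let $\odd(\gamma)$ be the number of odd rows of $\gamma$. There is exactly one horizontal strip whose removal from $\gamma$ leaves even columns, and it has $\odd(\gamma')$ boxes. This gives the decomposition of \cite{IRS},
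\begin{equation}\label{Eq:model}
\Rbb[\M_{n,p}]\cong\bigoplus_{\gamma\,:\,\odd(\gamma')=p}V_\gamma,\qquad\text{so that}\qquad \sum_{\gamma\,:\,\odd(\gamma')=p}d_\gamma=I_{n,p}.
\end{equation}

We also need some standard estimates.

\begin{lemma}\label{Le:count}
If $p=\sqrt n+x$ has the parity of $n$ and $|x|\le\sqrt n/2$, then
\begin{equation}\label{Eq:gauss}
\log\frac{I_{n,p}}{J_n}=-\frac{x^2}{2\sqrt n}+O\Bigl(\frac{1+|x|}{\sqrt n}+\frac{|x|^3}{n}\Bigr).
\end{equation}
Under the weights $I_{n,p}/I_n$, the variable $(p-\sqrt n)/n^{1/4}$ is asymptotically standard normal. Moreover,
\[
I_n\sim\sqrt{\pi/2}\;n^{1/4}J_n,\qquad \sum_pI_{n,p}^2\sim\frac{I_n^2}{\sqrt\pi\,n^{1/4}},\qquad \frac{I_n^2}{n!}\sim\frac{e^{2\sqrt n}}{\sqrt{8\pi en}}.
\]
\end{lemma}

\begin{proof}
The ratio $I_{n,p+2}/I_{n,p}=(n-p)/((p+1)(p+2))$ decreases in $p$. Its logarithm is $-2x/\sqrt n+O(n^{-1/2}+x^2/n)$ in the stated range. So the maximum is attained at $\sqrt n+O(1)$, and summing from there gives \eqref{Eq:gauss}. The normal limit and the next two formulas follow by Riemann sums, with log-concavity controlling the tails. The last formula combines Stirling's formula with $I_n\sim2^{-1/2}(n/e)^{n/2}e^{\sqrt n-1/4}$ \cite[Sec.~5.1.4]{Knuth}.
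\end{proof}

\subsection{Tight Frame Construction}

We regard the vertices of the signed Schreier graph as matchings of \emph{slots}. Each matching $\pi\in\M_{n,p}$ of \emph{candidates} defines a lift $\mathbf C_\pi:\Rbb[\M_{n,p}]\to\Rbb[\Sy_n]$ by
\begin{equation}\label{Eq:lift}
(\mathbf C_\pi\vb)(\sigma)=\langle\sigma\vb,\e_\pi\rangle=\varepsilon(\sigma^{-1},\pi)\,v\bigl(\sigma^{-1}(\pi)\bigr).
\end{equation}
Given $\gamma$, put $p=\odd(\gamma')$ and identify $V_\gamma$ with its unique copy in \eqref{Eq:model}. The symmetric matrix $\Lap_p$ preserves this copy. Choose an orthonormal basis $\{\vb_{\gamma,\lambda,j}\}_j$ of its $\lambda$-eigenspace there, and define
\begin{equation}\label{Eq:atoms}
\psi_{\gamma,\lambda,j,\pi}=\sqrt{d_\gamma/n!}\;\mathbf C_\pi\vb_{\gamma,\lambda,j},\qquad\pi\in\M_{n,p}.
\end{equation}

\begin{proposition}\label{Pr:matching}
For each $j$, the $I_{n,p}$ atoms \eqref{Eq:atoms} form a neutral equal-norm Parseval frame for an irreducible submodule. The space $Z_{\gamma,\lambda}$ is the orthogonal sum of these submodules.
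\end{proposition}

\begin{proof}
For $\ub,\vb\in V_\gamma$, put $\mb_{\ub,\vb}(\sigma)=\sqrt{d_\gamma/n!}\,\langle\sigma\vb,\ub\rangle$. Since $V_\gamma$ is absolutely irreducible, Schur orthogonality says that $\ub\otimes\vb\mapsto\mb_{\ub,\vb}$ is an isometry of $V_\gamma\otimes V_\gamma$ onto $W_\gamma$. Substituting into the definitions gives
\[
\tau\mb_{\ub,\vb}=\mb_{\tau\ub,\vb},\qquad \Lap\mb_{\ub,\vb}=\mb_{\ub,\Lap_p\vb}.
\]
So each map $\ub\mapsto\mb_{\ub,\vb_{\gamma,\lambda,j}}$ is an isometric embedding of modules, and $Z_{\gamma,\lambda}$ is the orthogonal sum of the images.

Let $P$ be the orthogonal projection of $\Rbb[\M_{n,p}]$ onto $V_\gamma$. The $j$th embedding sends $P\e_\pi$ to $\psi_{\gamma,\lambda,j,\pi}$. The vectors $P\e_\pi$ are projections of an orthonormal basis, so they form a Parseval frame for $V_\gamma$. Finally, $\tau P\e_\pi=\pm P\e_{\tau(\pi)}$, which gives neutrality and, by transitivity, equal norms.
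\end{proof}

Pointwise multiplication by $\sign$ is an isometry from $Z_{\gamma',2(n-1)-\lambda}$ onto $Z_{\gamma,\lambda}$, a symmetry also used in \cite[Sec.~6.4]{CDHS}. It commutes with each $\tau$ up to sign, so it preserves purity and neutrality. We therefore have four frames for $Z_{\gamma,\lambda}$: that of \cite{CDHS}, that of Prop.~\ref{Pr:matching}, and the images of the corresponding two frames of shape $\gamma'$. Let $\Psi_{\gamma,\lambda}$ be the smallest, breaking ties in favor of \cite{CDHS}, and put
\[
r_\gamma=\min\bigl\{z_\gamma,\ z_{\gamma'},\ I_{n,\odd(\gamma)},\ I_{n,\odd(\gamma')}\bigr\},\qquad \D^\star=\bigcup_{\gamma,\lambda}\Psi_{\gamma,\lambda}.
\]

\begin{theorem}\label{Th:frame}
Each $\Psi_{\gamma,\lambda}$ is a Parseval frame for $Z_{\gamma,\lambda}$, consisting of $\kappa_{\gamma,\lambda}$ mutually orthogonal equal-norm Parseval frames with $r_\gamma$ atoms each. The dictionary $\D^\star$ is a spectral, pure, neutral Parseval frame for $\Rbb[\Sy_n]$. It satisfies $|\D^\star|\le|\bar\D|$ and
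\begin{equation}\label{Eq:upper}
\frac{|\D^\star|}{n!}\le\frac1{n!}\sum_pI_{n,p}^2\sim\frac{e^{2\sqrt n}}{\pi\sqrt{8e}\;n^{3/4}}.
\end{equation}
\end{theorem}

\begin{proof}
Each of the four choices has the stated structure, and Parseval frames for orthogonal subspaces combine into a Parseval frame for their sum. We have $|\D^\star|=\sum_\gamma d_\gamma r_\gamma$. The bound $r_\gamma\le z_\gamma$ gives $|\D^\star|\le|\bar\D|$. The bound $r_\gamma\le I_{n,\odd(\gamma')}$, together with \eqref{Eq:model} and Lem.~\ref{Le:count}, gives \eqref{Eq:upper}.
\end{proof}

\begin{remark}(\emph{Moderate values of $n$})
The bound $\sum_pI_{n,p}^2/n!$ is less than $9.3$, $70$, and $369$ for $n=10$, $20$, and $30$, with all shapes included. For the shape $[4,3,2,1]$, each eigenvector is lifted $4725$ times instead of $12600$.
\end{remark}

\section{Interpretation of the Analysis Coefficients}\label{Se:interp}

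\emph{What does a matching atom measure?} Its coefficient is $\sqrt{d_\gamma/n!}\,\langle\mathbf C_\pi^\top\f,\vb_{\gamma,\lambda,j}\rangle$, an inner product on the signed Schreier graph. By \eqref{Eq:lift}, each ballot contributes to the vertex recording the slots in which it places the pairs of $\pi$. Its contribution is the product, over the pairs $\{a<b\}$ of $\pi$, of $+1$ if it prefers $a$ to $b$ and $-1$ otherwise.

For a single pair, the value of $\mathbf C_\pi^\top\f$ at $\{i,j\}$ is thus the margin of $a$ over $b$ among the voters who put these two candidates in slots $i$ and $j$. For several pairs, it records the interaction of disjoint head-to-head contests. These are the products of pairwise comparisons familiar from the method of inversions \cite{Marden}, resolved by position and then by frequency.

The low-order atoms used for data analysis in \cite{CDHS} remain available. For example, when $n=10$, the dictionary $\D^\star$ keeps their atoms for the shapes $[10]$, $[9,1]$, $[8,2]$, $[8,1,1]$, and $[7,3]$.

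\section{Optimality of the Number of Atoms}\label{Se:optimal}

\emph{Could some other combinatorial objects do better than matchings?} In this section we allow complex scalars. Let $N_\gamma$ be the smallest size of an $\Sy_n$-orbit of lines in $V_\gamma$. Then $N_\gamma\le r_\gamma\le J_n$, and we must bound the orders of all subgroups that stabilize a line. Throughout, $n$ is sufficiently large, and error terms are uniform in the shapes and subgroups considered.

\subsection{Typical Shapes}

We draw $\gamma$ from the \emph{Gelfand measure} $d_\gamma/I_n$. This amounts to choosing uniformly one of the $I_n$ summands in a decomposition of $\Cbb[\Sy_n]$ into irreducibles. Give the boxes of $\gamma$ side length $n^{-1/2}$ in the $(x,y)$ quadrant, with rows parallel to the $x$-axis. Describe the boundary as $x+y=\omega_\gamma(x-y)$, where $\omega_\gamma(s)=|s|$ away from the diagram. Let
\[
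\Omega(s)=\frac2\pi\Bigl(s\arcsin\frac s2+\sqrt{4-s^2}\Bigr)\quad(|s|\le2),\qquad\Omega(s)=|s|\quad(|s|>2),
\]
and define polynomials $u_j$ by $u_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$. We use three known results.
\begin{enumerate}
\item[(K1)] The variable $(\gamma_1-2\sqrt n)/n^{1/6}$ converges in distribution \cite[Eq.~(1.5)]{BR}.
\item[(K2)] The function $\omega_\gamma$ converges uniformly to $\Omega$ in probability. For odd $j$, the variables
\[
\xi_j=\frac{\sqrt n}2\int u_j(s)\bigl(\omega_\gamma(s)-\Omega(s)\bigr)\,ds
\]
converge jointly in distribution to independent centered Gaussians with variances $2/(j+1)$. This is M\'eliot's version \cite{Meliot}, for the Gelfand measure, of Kerov's central limit theorem \cite{IO}.
\item[(K3)] If $\sum c_j^2=\infty$, then for almost every choice of signs, $\sum\pm c_j\cos j\theta$ is not the Fourier series of a finite signed measure \cite[Ch.~V, Sec.~8]{Zygmund}.
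\end{enumerate}

\begin{definition}
Put $L=\lceil2\sqrt n+n^{1/5}\rceil$. A shape is \emph{typical} if both it and its transpose, in the role of $\gamma$, satisfy the following.
\begin{enumerate}
\item[(T1)] $\gamma_1<L$.
\item[(T2)] $|\odd(\gamma)-\sqrt n|\le n^{1/4}\log\log n$.
\item[(T3)] $\sum_i(\gamma_i-\sqrt n)_+\le0.175\,n$.
\item[(T4)] There is no shape $\mu$ with even rows such that $\gamma/\mu$ is a horizontal strip.
\item[(T5)] There is no shape $\mu=\mu'$ contained in $\gamma$ with $|\gamma/\mu|\le300\sqrt n$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{Pr:typical}
The Gelfand measure of the set of typical shapes tends to $1$.
\end{proposition}

\begin{proof}
The measure is invariant under transposition, so we treat only $\gamma$. Condition (T1) follows from (K1), and (T2) from \eqref{Eq:model} and Lem.~\ref{Le:count}.

Since $\Omega(0.65)=1.341\ldots<1.35$, the point $(x,y)=(1,0.35)$ is outside the limit shape. The boundary curve is convex and ends at $(2,0)$, so the part of the limit shape with $x\ge1$ has area less than $0.175$. Hence (T3) follows from (K2) and (T1).

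For (T4), let $b(\gamma)$ be the number of shapes $\mu$ in question. By Prop.~\ref{Pr:littlewood} and Pieri's rule, $b(\gamma)$ is the multiplicity of $V_\gamma$ in $\bigoplus_p\Ind_{\Hy_k\times\Sy_p}^{\Sy_n}1$. This module has dimension $I_n$, so $b$ has mean $1$. On the other hand, $b(\gamma)=\prod_ib_i$, where $b_i\ge(\gamma_i-\gamma_{i+1})/2$ counts the even integers in $[\gamma_{i+1},\gamma_i]$. Put $r=\lceil0.35\sqrt n\rceil$. With probability tending to $1$, we have $\gamma_r\le\sqrt n$ and $\gamma_1\ge1.95\sqrt n$. On this event, $b(\gamma)>0$ implies
\[
b(\gamma)\ge\sum_{i<r}(b_i-1)\ge\frac{\gamma_1-\gamma_r}{2}-r\ge0.1\sqrt n.
\]
By Markov's inequality, this has probability at most $10/\sqrt n$.

Finally, suppose that $\gamma_1,\gamma'_1<L$ and that $\mu$ violates (T5). Draw $\mu$ at the same scale as $\gamma$. The functions $\omega_\mu$ and $\Omega$ are even, so for odd $j$,
\[
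\xi_j=\int u_j\,d\tau,\qquad d\tau=\frac{\sqrt n}2(\omega_\gamma-\omega_\mu)\,ds.
\]
Here $\tau$ is a positive measure of mass $|\gamma/\mu|/\sqrt n\le300$, supported on $|s|\le L/\sqrt n=2+o(1)$. For odd $j$, put $\zeta_j=(\xi_{3j}-\xi_{3j-2})/2$, and note that $(u_{3j}-u_{3j-2})(2\cos\theta)=2\cos3j\theta$.

Let $\mathcal K$ be the set of sequences $(\int\cos j\theta\,d\rho)_{j\text{ odd}}$, where $\rho$ ranges over positive measures on the circle of mass at most $300$. It is compact in the product topology, for which we fix a metric. Move the mass of $\tau$ outside $[-2,2]$ to the nearer endpoint, and push it forward by $2\cos\theta\mapsto3\theta$, $0\le\theta\le\pi$. This shows that $(\zeta_j)$ is within $o(1)$ of $\mathcal K$. By the portmanteau theorem, it now suffices to prove that the limit law of $(\zeta_j)$ gives $\mathcal K$ probability zero.

The index pairs $\{3j-2,3j\}$ are disjoint. So, by (K2), the limit has independent centered Gaussian coordinates with variances at least $1/(3j)$, and the sum of their squares diverges almost surely. For every $(c_j)\in\mathcal K$, the series $\sum_{j\text{ odd}}c_j\cos j\theta$ is the Fourier series of a finite signed measure: symmetrize $\rho$ under $\theta\mapsto-\theta$ and antisymmetrize it under $\theta\mapsto\theta+\pi$. Conditioning on the absolute values of the coordinates and applying (K3) completes the proof.
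\end{proof}

\subsection{Large Subgroups and Strips}

We use three results on permutation groups.
\begin{enumerate}
\item[(G1)] A primitive group of degree $r$ that does not contain $\Al_r$ has order less than $4^r$ \cite{PS}.
\item[(G2)] A subdirect product of nonabelian finite simple groups is a direct product of full diagonal subgroups, supported on disjoint sets of factors \cite{Scott}.
\item[(G3)] If $l$ is large and $r\le l/4$, a subgroup of $\Sy_l$ of index less than $\binom lr$ preserves a set of more than $l-r$ points and contains the alternating group of that set \cite[Thm.~5.2B]{DM}.
\end{enumerate}

The next lemma applies the standard technique of bounding a group through its block systems. It says that a group can gain more than about $n^{1/3}$ per point only from a matching or from large alternating subgroups. We write $H^X$ for the group induced by $H$ on an invariant set $X$.

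\begin{lemma}\label{Le:order}
For every $H\le\Sy_n$, there is a partition of $\{1,\dots,n\}$ into $H$-invariant sets $X,Y,Q$, possibly empty, with the following properties. The group $H$ preserves a perfect matching of $X$. It permutes the parts of a partition $Y=Y_1\sqcup\dots\sqcup Y_t$, where $a_i:=|Y_i|>n^{1/3}$ and $\Alt(Y_i)\le H$. Moreover,
\begin{equation}\label{Eq:order}
|H|\le|H^X|\cdot n^t\prod_{i=1}^ta_i!\cdot\bigl(4n^{1/3}\bigr)^{|Q|}.
\end{equation}
\end{lemma}

\begin{proof}
In each orbit with more than one point, choose a system of minimal blocks of size at least $2$, taking the whole orbit if the action is primitive. The stabilizer of a block acts primitively on it. Call a block of size $r$ \emph{giant} if $r\ge7$ and this primitive group contains $\Al_r$. For any other block, the primitive group has order at most $4^r$, by (G1) or because $r\le6$.

Let $K\trianglelefteq H$ consist of the elements that preserve every block and fix every point outside the giant blocks. On a giant block, $K$ induces the trivial, alternating, or symmetric group. Hence $[K,K]$ is a subdirect product of the alternating groups of the blocks on which $K$ acts nontrivially. By (G2), these blocks fall into \emph{classes}, and $[K,K]$ is the direct product of one diagonal alternating group for each class.

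For $r\ge7$, every automorphism of $\Al_r$ is conjugation by a unique element of $\Sy_r$. So there is a unique $[K,K]$-equivariant bijection between two blocks in the same class, and there is none between blocks in different classes. As $[K,K]$ is normal, $H$ permutes the classes and these bijections. In particular, $K$ commutes with the bijections, and so induces at most $r!$ permutations on the union of a class of blocks of size $r$.

Let $X$ be the union of the blocks of size $2$ and of the classes with exactly two blocks. These blocks and bijections give an invariant perfect matching of $X$. Let the $Y_i$ be the blocks of size greater than $n^{1/3}$ that form a class by themselves, so that $\Alt(Y_i)\le[K,K]$. Let $Q$ be the set of remaining points.

It remains to bound the pointwise stabilizer of $X$. We filter it first by its action on the set of blocks in $Y\cup Q$, and then by its action inside the non-giant blocks. The final kernel lies in $K$. An orbit with $b$ blocks of size $r$ contributes at most $b!\le(n/r)^b$ at the first stage. We may therefore charge each block a factor $n/r$, multiplied by $4^r$ if it is not giant, and by $(r!)^{1/c}$ if it belongs to a class of $c$ blocks.

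The charge of $Y_i$ is at most $n\,a_i!$. For a block in $Q$, the $r$th root of the charge is at most
\begin{itemize}
\item $4n^{1/3}$ if the block is not giant, since then $r\ge3$;
\item $(n/r)^{1/r}r^{1/3}\le n^{1/3}$ if it is giant and either lies in no class or has $c\ge3$;
\item $rn^{1/r}$ if $c=1$, in which case $7\le r\le n^{1/3}$.
\end{itemize}
The last expression is largest at an endpoint of its range, so it too is at most $4n^{1/3}$.
\end{proof}

Let $E\le\mathbb F_2^k$ be the subspace of vectors of even weight, and put $\Hy_k^\circ=E\rtimes\Al_k$. For $k\ge5$, this is a perfect normal subgroup of $\Hy_k$ of index $4$.

\begin{lemma}\label{Le:chain}
Let $k=0$ or $k\ge5$. Suppose that a nonzero vector of $V_\gamma$ is fixed by $\Hy_k^\circ\times\Al_{a_1}\times\dots\times\Al_{a_t}$, where the factors act on disjoint sets. Then there is a chain of shapes $\mu^0\subset\mu^1\subset\dots\subset\mu^t\subseteq\gamma$ such that $\mu^0\vdash2k$ is one of the shapes in Prop.~\ref{Pr:littlewood} and each $\mu^i/\mu^{i-1}$ is a horizontal or vertical strip of size $a_i$. After reordering the $a_i$, the horizontal strips may be taken to come first.
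\end{lemma}

\begin{proof}
The group $\Hy_k\times\prod_i\Sy_{a_i}$ acts on the space of fixed vectors through an abelian quotient, so it stabilizes a line. Apply Frobenius reciprocity, Prop.~\ref{Pr:littlewood}, and Pieri's rule, taking first the factors $\Sy_{a_i}$ that act trivially on this line.
\end{proof}

A strip can change the parities of only a limited number of rows. A very long vertical strip changes nearly all of them, so the appropriate statistic, for shapes with fewer than $L$ rows and columns, is
\[
\Delta(\mu)=\min\{\odd(\mu),\,L-\odd(\mu)\}=\tfrac L2-\bigl|\odd(\mu)-\tfrac L2\bigr|.
\]

\begin{lemma}\label{Le:parity}
Let $\mu\subseteq\nu$, with $\nu_1,\nu_1'<L$ and $|\nu/\mu|=a$. Then $|\Delta(\nu)-\Delta(\mu)|\le a$. If $\nu/\mu$ is a horizontal or vertical strip, then also $|\Delta(\nu)-\Delta(\mu)|\le L-a$.
\end{lemma}

\begin{proof}
Each box changes $\odd$ by one, which gives the first bound. A vertical strip reverses all but $L-a$ of the parities of the first $L$ rows. Hence $|\odd(\nu)-(L-\odd(\mu))|\le L-a$. If the strip is horizontal, then $\mu$ is obtained from $(\nu_2,\nu_3,\dots)$ by adding $\nu_1-a$ boxes. Hence $|\odd(\nu)-\odd(\mu)|\le\nu_1-a+1\le L-a$.
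\end{proof}

\subsection{The Smallest Orbit of Lines}

\begin{theorem}\label{Th:orbit}
Let $n$ be sufficiently large and let $\gamma\vdash n$ be typical. If $H\le\Sy_n$ stabilizes a line in $V_\gamma$ and $[\Sy_n:H]\le J_n$, then $H$ preserves a matching with exactly $\odd(\gamma)$ or exactly $\odd(\gamma')$ unmatched points. Consequently,
\[
N_\gamma=r_\gamma=\min\bigl\{I_{n,\odd(\gamma)},\,I_{n,\odd(\gamma')}\bigr\}.
\]
\end{theorem}

\begin{proof}
Let $\vb$ span the line. Every perfect subgroup of $H$ fixes $\vb$. By Lem.~\ref{Le:count},
\begin{equation}\label{Eq:large}
|H|\ge n!/I_n\ge\sqrt{n!}\,e^{-\sqrt n}.
\end{equation}
Take $X,Y,Q$ from Lem.~\ref{Le:order}, with sizes $x,y,q$, and put $\alpha_i=a_i/\sqrt n$. By Lem.~\ref{Le:chain} and (T1), each $a_i<L$. We have $a_i!\le n(a_i/e)^{a_i}$ and $t\le yn^{-1/3}$, so
\begin{equation}\label{Eq:stirling}
\log\Bigl(n^t\prod_ia_i!\Bigr)\le\frac y2\log n-y+\sum_ia_i\log\alpha_i+2yn^{-1/3}\log n.
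\end{equation}
We will also use $(2j)!\le|\Hy_j|^2\le(2j+1)!$.

\medskip
\emph{Step 1: The alternating factors are too small to compete with a matching.} We claim that
\begin{equation}\label{Eq:loss}
n^t\prod_ia_i!\le e^{-y/200}\sqrt{n!/(n-y)!}.
\end{equation}
Apply Lem.~\ref{Le:chain} with $k=0$ to the sets $Y_i$ with $a_i>\sqrt n$. A shape built from $r$ horizontal strips followed by $s$ vertical strips lies in the union of the first $r$ rows and the first $s$ columns. So (T3), for $\gamma$ and $\gamma'$, gives $\sum_i(a_i-\sqrt n)_+\le0.35n$.

For $0<\alpha\le L/\sqrt n$, we have $\log\alpha\le0.7$ and, by convexity, $\alpha\log\alpha\le1.4(\alpha-1)_+$. With $\theta=y/n$, it follows that
\[
\sum_ia_i\log\alpha_i\le n\min\{0.7\theta,\,0.49\}.
\]
Comparison with an integral gives
\[
\frac12\log\frac{n!}{(n-y)!}\ge\frac y2\log n-y+nh(\theta),\qquad h(\theta)=\frac{\theta-(1-\theta)\log(1-\theta)}2.
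\]
The function $h$ is concave, with $h(0)=0$, $h(0.7)>0.53$, and $h(1)=0.5$. Therefore $h(\theta)\ge\min\{0.7\theta,0.49\}+0.01\theta$ on $[0,1]$. Together with \eqref{Eq:stirling}, this proves \eqref{Eq:loss}.

\medskip
\emph{Step 2: Almost all points are matched.} Put $l=x/2$ and $\iota=[\Hy_l:H^X]$. Combining \eqref{Eq:order}, \eqref{Eq:large}, and \eqref{Eq:loss} gives
\[
\iota\,e^{-\sqrt n}\le\sqrt{n+1}\;e^{-y/200}\,\bigl(4n^{1/3}\bigr)^q\sqrt{x!/(x+q)!}.
\]
If $x+q\le n^{0.9}$, the right side is at most $e^{-n/200+o(n)}$, which is impossible. So $(x+q)!/x!\ge((x+q)/e)^q\ge(n^{0.9}/e)^q$, and the product of the last two factors is at most $e^{-q}$. Hence
\[
\log\iota+y/200+q\le\sqrt n+\log n.
\]
The group induced by $H$ on the $l$ pairs has index at most $\iota<\binom l{\lceil\sqrt n\rceil}$ in $\Sy_l$. By (G3), $H$ preserves a set of $k>l-\lceil\sqrt n\rceil$ pairs and induces at least $\Al_k$ on it. Thus, after relabeling,
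\[
H\le\Hy_k\times\Sy_m,\qquad m=n-2k\le203\sqrt n.
\]

\medskip
\emph{Step 3: $H$ contains $\Hy_k^\circ$.} The subgroup $H_0=H\cap\Hy_k$ is normal in $H$, with index at most $m!=e^{o(n)}$. Its image in $\Sy_k$ is therefore nontrivial and normalized by $\Al_k$, so it contains $\Al_k$. By \eqref{Eq:large}, $|H_0|\ge2^kk!\,e^{-o(n)}>2\cdot k!$. So the $\Al_k$-invariant subspace $H_0\cap\mathbb F_2^k$ contains a nonconstant vector. Adding to this vector its image under a suitable $3$-cycle gives a vector of weight two, and hence $E\le H_0$. The commutator subgroup of $H_0/E\le\Hy_k/E\cong\mathbb F_2\times\Sy_k$ is $\Al_k$. This proves $\Hy_k^\circ\le H$.

Now $\Hy_k^\circ\times\prod_i\Alt(Y_i)$ fixes $\vb$, and Lem.~\ref{Le:chain} gives a chain $\mu^0\subset\dots\subset\mu^t\subseteq\gamma$. Suppose that $\mu^0$ belongs to one of the last two families in Prop.~\ref{Pr:littlewood}. Deleting one box from each of its at most $\sqrt n$ principal hooks leaves a shape equal to its transpose, contrary to (T5). So $\mu^0$ has even rows or even columns. The rest of the proof uses $\gamma$ only through this chain and through typicality. Transposing all the shapes if necessary, we may assume that $\mu^0$ has even rows. Put $p=\odd(\gamma)$. By Lem.~\ref{Le:parity},
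\begin{equation}\label{Eq:parity}
\min\{p,L-p\}\le\sum_i\min\{a_i,L-a_i\}+(m-y).
\end{equation}

\medskip
\emph{Step 4: One set $Y_i$ contains almost all of the $m$ remaining points.} We have $|H^X|\le|\Hy_k|\,|\Hy_{l-k}|$ and $|\Hy_{l-k}|\le(n^{1/3})^{2(l-k)}$. Since $m-y=q+2(l-k)$, inequality \eqref{Eq:order} yields
\[
|H|\le|\Hy_k|\cdot n^t\prod_ia_i!\cdot\bigl(4n^{1/3}\bigr)^{m-y}.
\]
As $m=O(\sqrt n)$, we also have $\log|\Hy_k|=\frac12\log n!-\frac m2\log n+O(\log n)$. Define $F(\alpha)=\alpha(1-\log\alpha)$ and $G(\alpha)=\min\{\alpha,2-\alpha\}$. Then \eqref{Eq:large} and \eqref{Eq:stirling} give
\begin{equation}\label{Eq:cost}
\sum_iF(\alpha_i)+\frac{m-y}{\sqrt n}\log\frac{n^{1/6}}4\le1+o(1).
\end{equation}
Each $F(\alpha_i)$ is positive because $\alpha_i<e$, so $m-y=o(\sqrt n)$. At most $203$ of the $\alpha_i$ exceed $1$. Hence \eqref{Eq:parity} and (T2) give
\begin{equation}\label{Eq:gain}
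\sum_iG(\alpha_i)\ge1-o(1).
\end{equation}

The function $(F(\alpha)-G(\alpha))/\alpha$ equals $-\log\alpha$ on $(0,1]$ and $2-2/\alpha-\log\alpha$ on $[1,e]$. It is nonnegative, and it is bounded away from zero outside any neighborhood of $1$. Subtracting \eqref{Eq:gain} from \eqref{Eq:cost}, we see that for each fixed small $\delta>0$, the $\alpha_i$ outside $(1-\delta,1+\delta)$ have sum $o(1)$. At least one $\alpha_i$ lies in this interval by \eqref{Eq:gain}, and at most one does by \eqref{Eq:cost}.

Let $a$ be the size of the corresponding set $Y_i$. We have shown that $a=(1+o(1))\sqrt n$ and $w:=m-a=o(\sqrt n)$. This set is the unique largest of the $Y_i$, so $H$ preserves it. Thus $H\le\Hy_k\times\Sy_a\times\Sy_w$, and
\begin{equation}\label{Eq:index}
J_n\ge[\Sy_n:H]\ge I_{n,m}\binom mw.
\end{equation}

\medskip
\emph{Step 5: No points are left over.} By \eqref{Eq:parity}, $\min\{p,L-p\}\le\min\{a,L-a\}+w$. Equivalently, $|a-L/2|\le|p-L/2|+w$. With (T2), this gives $|m-\sqrt n|\le2w+O(n^{1/4}\log\log n)$. So, by \eqref{Eq:gauss},
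\[
\log(J_n/I_{n,m})=O\bigl((\log\log n)^2+w^2/\sqrt n\bigr)=o(\log n+w).
\]
If $w\ge1$, then $\binom mw\ge\max\{m,2^w\}$, which contradicts \eqref{Eq:index}. Hence $w=0$, and $\gamma/\mu^0$ is a single strip of size $m$. By (T4), it is vertical. Since $\mu^0$ has even rows, $m=\odd(\gamma)$. This proves the first assertion.

Applying that assertion to the stabilizer of a line in a smallest orbit gives $N_\gamma\ge\min\{I_{n,\odd(\gamma)},I_{n,\odd(\gamma')}\}\ge r_\gamma\ge N_\gamma$.
\end{proof}

\subsection{The Lower Bound for Frames}

\begin{theorem}\label{Th:optimal}
Every pure neutral frame for $\Rbb[\Sy_n]$ or $\Cbb[\Sy_n]$, whether or not it is tight or spectral, has at least $(1-o(1))\,|\D^\star|$ atoms. Moreover,
\[
\frac{|\D^\star|}{n!}=\Theta\bigl(n^{-3/4}e^{2\sqrt n}\bigr).
\]
\end{theorem}

\begin{proof}
By complexifying, we may work over $\Cbb$. The lines spanned by the nonzero atoms split into $\Sy_n$-orbits. By purity, each orbit spans a single copy of some $V_\gamma$, so it has at least $N_\gamma$ lines. Spanning $W_\gamma$ requires at least $d_\gamma$ such orbits. The frame therefore has at least $\sum_\gamma d_\gamma N_\gamma$ atoms.

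We have $0\le r_\gamma-N_\gamma\le J_n$ for all $\gamma$, and $r_\gamma=N_\gamma$ for typical $\gamma$ by Thm.~\ref{Th:orbit}. So Prop.~\ref{Pr:typical} gives
\[
\sum_\gamma d_\gamma N_\gamma=|\D^\star|-o(I_nJ_n).
\]
By Lem.~\ref{Le:count} and Prop.~\ref{Pr:typical}, there is a constant $c>0$ such that, with Gelfand probability at least $1/2$, the shape $\gamma$ is typical and both $I_{n,\odd(\gamma)}$ and $I_{n,\odd(\gamma')}$ are at least $cJ_n$. For these shapes $r_\gamma\ge cJ_n$, again by Thm.~\ref{Th:orbit}. Hence $\frac c2I_nJ_n\le|\D^\star|\le I_nJ_n$. Both claims follow, since $I_nJ_n/n!=\Theta(n^{-3/4}e^{2\sqrt n})$ by Lem.~\ref{Le:count}.
\end{proof}

\section{Related Work, Revisited}\label{Se:revisited}

\emph{How much is saved over set partitions?} The next proposition answers this for $\bar\D$. It also shows that transposing shapes, without using matchings, cannot give subexponential redundancy.

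\begin{proposition}\label{Pr:old}
For all sufficiently large $n$,
\[
\frac{|\bar\D|}{n!}\ge\Bigl(\frac{\log n}{17}\Bigr)^n\qquad\text{and}\qquad\frac1{n!}\sum_\gamma d_\gamma\min\{z_\gamma,z_{\gamma'}\}\ge1.12^n.
\]
\end{proposition}

\begin{proof}
Let $h_{ij}$ be the hook length of the box in row $i$ and column $j$. If $\gamma$ has $O(n^{5/6})$ rows, then $\prod_ik_i!=e^{o(n)}$. So \eqref{Eq:z} and the hook formula give
\begin{equation}\label{Eq:hook}
\frac{d_\gamma z_\gamma}{n!}=\frac{e^{o(n)}\,(n/e)^n}{\prod_{(i,j)\in\gamma}j\,h_{ij}}.
\end{equation}

For the first bound, put $A=\lfloor n^{1/6}\rfloor$ and $T=n\big/\sum_{j=1}^{A^2}(j+A)^{-1}\sim6n/\log n$. Let $\gamma$ have columns of lengths $\lfloor T/(j+A)\rfloor$ for $1\le j\le A^2$, with one box added to each of the first few columns to bring the size to $n$. Then $\gamma$ has $O(n^{5/6})$ rows, and $j\,h_{ij}\le T+A^2+A^4=(1+o(1))T$ for every box. Since $6e<17$, this single shape gives the first bound.

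For the second, take $\gamma$ between the squares of sides $\lfloor\sqrt n\rfloor$ and $\lfloor\sqrt n\rfloor+1$. For both $\gamma$ and $\gamma'$, comparison with the larger square bounds the logarithm of the denominator in \eqref{Eq:hook} by
\[
n\log n+n\int_0^1\!\!\int_0^1\log\bigl(x(2-x-y)\bigr)\,dx\,dy+o(n)=n\log n+n\bigl(\log4-\tfrac52\bigr)+o(n).
\]
The claim follows because $e^{3/2}/4>1.12$.
\end{proof}

\section{Extensions and Future Directions}\label{Se:future}

\subsection{Weighted Permutahedra}

Swaps near the top of a ballot may matter more than swaps near the bottom. This suggests giving the edges $\{\sigma,\sigma s_i\}$ a weight $\beta_i$. Thm.~\ref{Th:frame} holds with the same proof when $\sum_i(1-s_i)$ is replaced by $\sum_i\beta_i(1-s_i)$, or by the Laplacian of any undirected weighted Cayley graph of $\Sy_n$. Thm.~\ref{Th:optimal} does not involve the graph. For generic weights, its purity hypothesis is automatic for spectral frames. Generic irreducibility of eigenspaces on Cayley graphs is studied in \cite{CLOM}; we give a direct argument for the permutahedron.

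\begin{proposition}\label{Pr:generic}
For all $\beta\in\Rbb^{n-1}$ outside a proper algebraic subset, every Laplacian eigenspace of the weighted permutahedron is irreducible. For these weights, every neutral spectral frame has at least $(1-o(1))|\D^\star|$ atoms.
\end{proposition}

\begin{proof}
By the description of the eigenspaces in the proof of Prop.~\ref{Pr:matching}, it suffices that $A_n=\sum_{i<n}\beta_is_i$ have simple spectrum on $\bigoplus_{\gamma\vdash n}V_\gamma$. The discriminant is a polynomial in $\beta$, so one example is enough.

Let $\{\e_T\}$ be Young's orthogonal basis, indexed by standard tableaux. It satisfies $\langle s_i\e_T,\e_T\rangle=1/(c_T(i+1)-c_T(i))$, where $c_T(i)$ is the content of the box containing $i$. We show by induction that, for every $\delta>0$, some weights give $A_n$ simple spectrum and unit eigenvectors $\ub_T$ with $\|\ub_T-\e_T\|<\delta$. The case $n=1$ is trivial.

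Suppose that this holds for $n$, with $\delta$ small. By the branching rule, $A_n$ has simple spectrum on each $V_\gamma$ with $\gamma\vdash n+1$, with eigenvectors $\ub_T$ within $\delta$ of $\e_T$. Two tableaux have the same eigenvalue only if they differ just in the position of $n+1$. On passing to $A_n+\beta_ns_n$, the eigenvalue of $T$ moves by
\[
\beta_n\langle s_n\ub_T,\ub_T\rangle+O(\beta_n^2)=\beta_n\Bigl(\frac1{c_T(n+1)-c_T(n)}+O(\delta)\Bigr)+O(\beta_n^2).
\]
The addable boxes of a shape have distinct contents. So all ties are broken for small $\beta_n\ne0$, while the eigenvectors in each $V_\gamma$ move continuously. This completes the induction. The last assertion follows from Thm.~\ref{Th:optimal}.
\end{proof}

\subsection{Open Questions}

On the unweighted permutahedron, some eigenspaces are reducible, and the orbit of an atom that is not pure can span several irreducible summands at once. We have not determined whether this allows a substantially smaller neutral spectral frame. We have also not computed the limit of $n^{3/4}e^{-2\sqrt n}|\D^\star|/n!$. By Thm.~\ref{Th:orbit} and \eqref{Eq:gauss}, it would follow from a joint limit law for $\odd(\gamma)$ and $\odd(\gamma')$ under the Gelfand measure. Finally, it would be interesting to find $N_\gamma$ for every shape.

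\end{document}
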